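# Sharp tests of the unitary household in encouragement designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When vouchers are randomized separately to the members of a household, take-up may reflect one joint decision or the equilibrium of a game. We determine what the experiment can reveal about this. Offers take finitely many ordered values and shift only the gain from enrolling their recipient. Preferences are otherwise arbitrary, including the sign of the interaction between members. For couples, take-up probabilities can be generated by unitary households if and only if two conditions hold: each allocation becomes more likely when offers move in its favor, and the probability that spouses make the same choice is supermodular in the offers. Nash play implies the second condition under any equilibrium selection, so only the first can separate the two models. We also characterize unitary households of any size whose members interact through congestion. With three members and complementarities, no test based on a bounded number of arms at a time is sharp. We illustrate the results with a banking experiment in Kenya.

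## 1 Introduction

Many field experiments offer a program to one spouse, the other, or both. A recurring question is whether the household responds as a single decision maker. If it does, take-up maximizes a common objective. If it does not, spouses may miscoordinate, and an offer may work by moving them from one equilibrium to another.

Acerenza, Martinez-Iriarte, Sánchez-Becerra and Spini (2025), henceforth AMSS, model take-up in these experiments as a Nash equilibrium with unrestricted selection. They show that strategic behavior can be ignored when bounding fixed-allocation effects, because every strategic household has a non-strategic counterpart with the same observable behavior. They also note that the unitary model has no empirical content if offers may enter its objective freely. Both conclusions allow an offer to one member to change the incentives of the others directly. Vouchers, however, are usually personal: they lower the cost of enrolling one person. What the unitary model implies under this restriction, and whether it can be distinguished from Nash play, is left open.

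We answer both questions for couples, with any number of voucher levels. Our main result, Theorem 1, states that two families of inequalities exhaust the implications of the unitary model for take-up. The first is a law of demand for allocations. The second says that the two offers are complements in producing *agreement* between the spouses. It holds even if some households regard the two treatments as complements and others as substitutes. Each inequality involves at most four neighboring arms, although the number of latent types grows exponentially with the number of voucher levels.

The characterization has three consequences. First, the unitary model implies no equality, such as symmetry of cross-offer effects. Second, a population of Nash couples is indistinguishable from a unitary one exactly when it obeys the law of demand. Third, an experiment with one voucher level and one-sided noncompliance can never separate the two models, whereas a second voucher level can. We also obtain closed-form sharp bounds on the share of households in which one spouse's offer draws in the other. For binary offers, we extend the characterization to outcomes.

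For larger households the answer depends on how members interact. If enrollment has a convex cost common to the household, as in the entry model of Berry (1992), we give a complete set of explicit restrictions for any number of members. If members may be complements, no local characterization exists once there are three of them.

**Related Literature.** Classical tests of the unitary model examine income pooling or Slutsky symmetry (Thomas, 1990; Browning and Chiappori, 1998). We study discrete choices with unrestricted heterogeneity, so our problem is one of stochastic revealed preference. Falmagne (1978) characterizes random utility when all menus are observed, and Bhattacharya (2021) treats binary choice under price variation. In other settings, sharp tests typically enumerate types (Kitamura and Stoye, 2018). This is also the approach of AMSS and of Lazzati, Quah and Shirai (2025), who test Nash play with monotone best responses. Kaido and Ponomarev (2026) give a general graph-based method for deriving the implications of support restrictions. To our knowledge, the explicit characterizations below are new.

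A unitary couple is formally a consumer choosing a bundle of two goods. Gentzkow (2007), Fox and Lazzati (2017) and Allen and Rehbeck (2022) study identification in that model, and Fox and Lazzati connect it to potential games. A recent paper on $2\times2$ factorial experiments (arXiv:2612.46374) studies the shares of response types under a common sign of the interaction. We impose no common sign and no common scale for the value of offers.

Several of our tools are borrowed. Offer consistency, defined below, is a form of the monotonicity of Maskin (1999); see Mishra and Quadir (2014) for related representation results. Theorem 1 uses the coupling theorem of Strassen (1965). Fill and Machida (2001) show that stochastic monotonicity on a partially ordered index set need not be realizable by a monotone coupling, which is why a second family of inequalities is needed. The invariance of agreement across equilibria goes back to Bresnahan and Reiss (1991). Theorem 4 adapts the network-flow proof of Falmagne's theorem by Fiorini (2004), and Theorem 5 uses a cyclic construction in the style of Scott and Suppes (1958).

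Section 2 sets out the framework. Section 3 characterizes unitary couples, and Section 4 compares them with Nash couples. Section 5 treats larger households. Section 6 contains the illustration and Section 7 concludes. Proofs are in the Appendix.

## 2 Econometric Framework

In Dupas, Keats and Robinson (2019), each spouse was randomly assigned a nontransferable voucher for a savings account and then decided whether to open one. More generally, consider households with $N$ members. Member $i$ receives an offer $z_i\in\{0,\dots,K_i\}$, with $K_i\ge1$ and higher values more generous, and chooses $d_i\in\{0,1\}$. We call $z$ an *arm* and $d$ an *allocation*.

A household's *rule* $r$ maps arms to allocations. A *population* is a distribution over households, and $R$ denotes the rule of a random household. The researcher observes $(Z,D)$ with $D=R(Z)$. When outcomes are used, she also observes $Y=Y(D)$, where the household's potential outcomes $Y(d)$ take finitely many values.

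**Assumption 1 (Independence).** *Every arm has positive probability, and $Z$ is independent of $(R,Y(\cdot))$.*

The experiment therefore identifies the *table* $p_d(z)=\mathbb P(R(z)=d)$. Noncompliance is *one-sided* if $R_i(z)=0$ whenever $z_i=0$. We impose this only where stated.

### 2.1 Unitary and Non-cooperative Households

**Definition 1 (Unitary Household).** *A rule $r$ is unitary if there are a function $w$ and nondecreasing functions $v_1,\dots,v_N$ such that, at every arm, $r(z)$ is the unique maximizer of*
$$W(d,z)=w(d)+\sum_{i=1}^N v_i(z_i)\,d_i. \tag{1}$$

The form (1) expresses the exclusion restriction for a personal voucher. Suppose that the household's gain from enrolling $i$ depends on $z$ only through $z_i$. Then the interaction between $d_i$ and $d_j$ depends only on $z_i$ and also only on $z_j$, hence on neither. This gives (1), up to a term that does not involve $d$. Efficient bargaining with transferable utility leads to the same objective. All of $w,v_1,\dots,v_N$ may vary arbitrarily across households.

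**Definition 2 (Nash Household).** *A rule $r$ is Nash if there are best responses $D_i(z_i,d_{-i})\in\{0,1\}$, nondecreasing in $z_i$, such that $r_i(z)=D_i(z_i,r_{-i}(z))$ for all $i$ and $z$.*

This is the AMSS model with individualized offer responses and monotonicity in one's own offer. Equilibrium selection may vary freely across arms and households. Every unitary rule is Nash, as one sees by giving all members the payoff $W$. We call a table unitary, or Nash, if it is generated by a population of such households.

### 2.2 Offer Consistency

Write $z'\ge_d z$ if $z_i'\ge z_i$ whenever $d_i=1$ and $z_i'\le z_i$ whenever $d_i=0$. In words, the move from $z$ to $z'$ favors $d$. A rule is *offer-consistent* if $r(z)=d$ and $z'\ge_d z$ imply $r(z')=d$.

**Lemma 1.** *Every unitary rule is offer-consistent. If $N=2$, every offer-consistent rule is unitary.*

A unitary household that chooses $d$ in some arm thus also chooses it in the arm most favorable to $d$. This is the generalized monotonicity of Bai et al. (2024). By their theorem, the unitary model does not tighten bounds on average direct or indirect effects when it is consistent with the data. Its content lies in the restrictions it places on behavior, to which we now turn.

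## 3 Which tables can unitary couples generate?

Let $N=2$, and let $a(z)=p_{00}(z)+p_{11}(z)$ be the probability that the spouses agree.

**Theorem 1 (Unitary Couples).** *A table is unitary if and only if*
$$p_d(z')\ge p_d(z)\qquad\text{whenever } z'\ge_d z, \tag{M}$$
*and, for all $z_1<K_1$ and $z_2<K_2$,*
$$a(z_1+1,z_2+1)-a(z_1+1,z_2)-a(z_1,z_2+1)+a(z_1,z_2)\ge0. \tag{A}$$

Condition (M) need only be checked between adjacent arms. To interpret (A), raise the offer of member 2 by one step. If both spouses switch, agreement does not change, whether they switch in the same direction or in opposite directions. If member 2 switches alone, agreement rises when member 1 is enrolled and falls when he is not. A higher offer to member 1 makes the first case more common and the second less common.

Condition (A) does not follow from (M). With binary offers, let take-up in arm $z$ be uniform on the three allocations other than $(1-z_1,1-z_2)$. Then (M) holds, but the left side of (A) is $-2/3$.

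The theorem also shows that the unitary model imposes no equalities. Suppose spouses enroll independently, with probabilities in $(0,1)$ that are strictly increasing in their own offers. All the inequalities between neighboring arms are then strict, so every nearby table is unitary. In particular, the two cross-offer effects may have opposite signs.

### 3.1 Bounds on Strategic Responses

Fix $b\in\{1,\dots,K_2\}$, and let $x$ denote the offer to member 1. Consider
$$\kappa(x)=\mathbb P\big(R(x,b-1)=(0,0),\ R(x,b)=(1,1)\big),$$
the share of households in which raising member 2's offer draws in her partner. Define
$$\delta_d(x)=|p_d(x,b)-p_d(x,b-1)|.$$

**Corollary 1 (Sharp Bounds).** *Under the unitary model, the identified set for $\kappa(x)$ is the closed interval with upper endpoint $\min\{\delta_{00}(x),\delta_{11}(x)\}$ and lower endpoint*
$$\max\Big\{\delta_{00}(x)-\min_{x'\le x}\min\{\delta_{00}(x'),\delta_{01}(x')\},\ \ \delta_{11}(x)-\min_{x'\ge x}\min\{\delta_{10}(x'),\delta_{11}(x')\}\Big\}.$$

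The share in which the partner is pushed out equals $\kappa(x)$ minus the cross-offer effect $\delta_{00}(x)-\delta_{01}(x)$. The lower bound uses all offers to member 1, so it can reveal strategic responses that cancel in the first stage at $x$.

### 3.2 Adding Outcomes

Let $K_1=K_2=1$, so that arms and allocations both range over $\{0,1\}^2$. For each $d$, let $d^1$ and $d^2$ differ from $d$ in one coordinate, and let $\bar d$ differ in both. Write $\pi(y,d\mid z)=\mathbb P(Y=y,D=d\mid Z=z)$ and
$$m(y,d)=\pi(y,d\mid d)-\pi(y,d\mid d^1)-\pi(y,d\mid d^2)+\pi(y,d\mid\bar d).$$

**Theorem 2 (Outcomes).** *With binary offers, $\pi$ is generated by unitary couples with unrestricted potential outcomes if and only if*

*(i) $\pi(y,d\mid z')\ge\pi(y,d\mid z)$ for all $y$ whenever $z'\ge_d z$;*

*(ii) condition (A) holds; and*

*(iii) for each $d$,*
$$\sum_y\max\{0,-m(y,d)\}\le\sum_y\Big[\pi(y,\bar d\mid\bar d)-\max_{j=1,2}\pi(y,\bar d\mid d^j)\Big].$$

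The left side of (iii) is a lower bound on the share that chooses $d$ in exactly three arms. Those households must choose $\bar d$ in the fourth, and the right side is an upper bound on the share that chooses $\bar d$ only there.

## 4 Can an experiment separate unitary from Nash couples?

**Theorem 3 (Unitary and Nash Couples).** *Let $N=2$.*

*(i) Every Nash table satisfies (A). Hence a Nash table is unitary if and only if it satisfies (M).*

*(ii) If noncompliance is one-sided and $K_1=K_2=1$, every Nash rule is unitary. If some $K_i\ge2$, or if one-sided noncompliance is not imposed, some Nash tables are not unitary.*

*(iii) If a table is unitary and neither member's take-up rate depends on the other's offer, it is generated by households with $r_i(z)=\mathbf 1\{z_i\ge t_i\}$ for household-specific thresholds $t_1,t_2$.*

Part (i) gives each inequality a distinct role. A violation of (A) rejects both models. Given Nash play, a violation of (M) is the only possible evidence in take-up against the unitary model. This is a statement about populations: the table can be unitary even if no household in the population is.

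Part (ii) is a recommendation for design. The usual voucher experiment cannot separate the models, however large the sample and whatever outcomes are recorded. A second voucher level for one spouse makes separation possible.

Part (iii) describes when the non-strategic counterpart of AMSS can be chosen to respect individualized offers. For unitary tables, the absence of first-stage cross effects is sufficient as well as necessary.

## 5 What changes in larger households?

### 5.1 Congestion

Let $N$ be arbitrary and noncompliance one-sided. Identify an allocation with the set of members who enroll, and let $B(z)=\{i:z_i>0\}$. A *congestion household* chooses $d\subseteq B(z)$ to maximize
$$\sum_{i\in d}v_i(z_i)-(c_1+\dots+c_{|d|}),\qquad c_1<\dots<c_N, \tag{2}$$
where each $v_i$ is increasing. We take all values and costs to be distinct. This loses no generality, since small perturbations preserve unique maximizers. The rule is also the equilibrium of an entry game in which members enter in order of their values, as in Berry (1992). Values and costs may have any joint distribution.

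Let $z_C$ be the arm obtained from $z$ by setting offers outside $C$ to zero. For $z\ne0$, $B=B(z)$ and $\varnothing\ne d\subseteq B$, define
$$H_d(z)=\sum_{C:\,d\subseteq C\subseteq B}(-1)^{|C|-|d|}\,p_d(z_C).$$
Consider the following system in unknowns $G_k(z)$, for $1\le k\le|B|$, and $F_{k,i}(z)$, for $1\le k<|B|$ and $i\in B$:
$$G_{|B|}=H_B,\qquad H_d=G_{k+1}+\sum_{i\in d}F_{k,i}\ \ (d\subset B,\ |d|=k),\qquad G_k=G_{k+1}+\sum_{i\in B}F_{k,i}. \tag{3}$$

The system has at most one solution, found by descending in $k$. Let $n=|B|$, let $\bar H_k$ be the average of $H_d$ over sets of size $k$, and let $\bar H_{k,i}$ be the average over those containing $i$. Averaging the middle equations gives
$$F_{k,i}=\frac{\bar H_k-G_{k+1}}{k}+\frac{n-1}{n-k}\,(\bar H_{k,i}-\bar H_k).$$
A solution always exists for $n\le3$. For $n\ge4$, existence imposes linear equalities on the table.

Finally, list member $i$'s offers in the order $1,2,\dots,K_i,0$, and let $\nabla_i$ be the backward difference in this order. Thus $\nabla_i\phi(z)=\phi(z)$ if $z_i=1$. Otherwise $\nabla_i\phi(z)=\phi(z)-\phi(z^{-i})$, where $z^{-i}$ replaces $z_i$ by its predecessor.

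**Theorem 4 (Congestion Households).** *A table with one-sided noncompliance is generated by congestion households if and only if (3) has a solution at every $z\ne0$ and*
$$g_k(z):=\nabla_1\cdots\nabla_N\,G_k(z)\ge0,\qquad f_{k,i}(z):=\Big(\prod_{j\ne i}\nabla_j\Big)F_{k,i}(z)\ge0$$
*wherever $G_k(z)$ and $F_{k,i}(z)$ are defined. In that case, for $k\le|B(z)|$,*
$$G_k(z)=\mathbb P\big(v_i(z_i)>c_k\text{ for all }i\in B(z)\big).$$

Each restriction involves at most $3^N$ arms, whatever the number of voucher levels. The last display point identifies a feature of the joint distribution of best responses, the object bounded by Kline and Tamer (2012). It is the probability that every member of $B(z)$ would enroll if $k-1$ others did. No offer needs to induce full take-up.

### 5.2 Complementarities

Theorems 1 and 4 reduce a global hypothesis to restrictions on a bounded number of arms at a time. This is impossible for the general unitary model with three members.

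**Theorem 5 (No Local Test).** *Let $N=3$. For every $n$ there are a design and a table with one-sided noncompliance such that*

*(i) the table is generated by one offer-consistent Nash household whose members' choices are strategic complements;*

*(ii) on any $n$ arms, the table coincides with a unitary table; and*

*(iii) the table is not unitary.*

The same holds for larger $N$, by adding members who never enroll.

## 6 Empirical Illustration

We use the rounded round-6 frequencies that AMSS report for 411 couples in Dupas, Keats and Robinson (2019). Member 1 is the husband. The calculations ignore sampling error.

| Arm | $p_{00}$ | $p_{10}$ | $p_{01}$ | $p_{11}$ | $a$ |
|---|---|---|---|---|---|
| $(0,0)$ | 1 | 0 | 0 | 0 | 1 |
| $(1,0)$ | 0.312 | 0.688 | 0 | 0 | 0.312 |
| $(0,1)$ | 0.347 | 0 | 0.653 | 0 | 0.347 |
| $(1,1)$ | 0.186 | 0.172 | 0.117 | 0.524 | 0.710 |

Condition (M) holds, and the left side of (A) is $1.051$. By Theorem 1, some population of unitary couples reproduces these frequencies exactly. When the husband holds a voucher, Corollary 1 places the share of households in which the wife's voucher draws him in between about $0.01$ and $0.13$.

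Adding the two enterprise outcomes, exactly one inequality of Theorem 2 fails. The frequency of couples with no account and two businesses is $0.010$ in arm $(1,0)$ and $0.014$ in arm $(1,1)$. These correspond to one household and two households, respectively.

AMSS test individualized offer responses and do not reject them. With binary offers and one-sided noncompliance, the proof of Theorem 3(ii) shows that this hypothesis is equivalent to the unitary model. Failing to reject it is therefore no evidence for joint decision making over Nash play.

## 7 Conclusion

Personal offers give the unitary model empirical content. For couples' take-up, that content consists of a law of demand and supermodularity of agreement, and only the law of demand distinguishes it from non-cooperative play. An explicit characterization remains available for any number of members under congestion, but no local one exists when three members may be complements.

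Two problems remain open. We characterize the joint distribution of outcomes and take-up only for binary offers. We also give no closed-form description of the Nash tables that violate (M).

# Appendix

## A Proofs of Main Results

### A.1 Unitary Couples

Let $N=2$ and $K=K_2$. Write $x$ for member 1's offer and $\ell$ for member 2's offer.

Every move that favors an allocation is a sequence of one-step moves that favor it. A rule is therefore offer-consistent if and only if it has the following property:

> (∗) Raising one member's offer by one step either leaves the allocation unchanged or switches that member from 0 to 1, possibly together with a change by the partner.

Call $r(x,\cdot)$ a *column* of $r$. Property (∗) for member 2 says that every column is one of
$$\mathsf O_b(\ell)=(0,\mathbf 1\{\ell\ge b\}),\qquad \mathsf I_b(\ell)=(1,\mathbf 1\{\ell\ge b\}),\qquad 0\le b\le K+1,$$
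$$\mathsf C_b(\ell)=(\mathbf 1\{\ell\ge b\},\mathbf 1\{\ell\ge b\}),\qquad \mathsf S_b(\ell)=(\mathbf 1\{\ell<b\},\mathbf 1\{\ell\ge b\}),\qquad 1\le b\le K.$$

Write $\sigma\preceq\sigma'$ if, for every $\ell$, either $\sigma(\ell)=\sigma'(\ell)$ or the first coordinate rises from 0 to 1. This is a partial order on columns. Property (∗) for member 1 says that $r(x,\cdot)\preceq r(x+1,\cdot)$ for all $x$. Direct comparison shows that, apart from equality, the only relations are
$$\begin{aligned}
&\mathsf O_b\preceq\mathsf I_{b'} &&\text{for all } b,b',\\
&\mathsf O_b\preceq\mathsf C_{b'},\quad \mathsf C_b\preceq\mathsf C_{b'},\quad \mathsf C_b\preceq\mathsf I_{b'} &&\text{for } b'\le b,\\
&\mathsf O_b\preceq\mathsf S_{b'},\quad \mathsf S_b\preceq\mathsf S_{b'},\quad \mathsf S_b\preceq\mathsf I_{b'} &&\text{for } b'\ge b.
\end{aligned}\tag{A.1}$$

**Proof of Lemma 1.** If $z'\ge_d z$, then $W(d,z')-W(d',z')\ge W(d,z)-W(d',z)$ for every $d'$. This proves the first claim for any $N$.

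Now let $N=2$ and let $r$ be offer-consistent. By (A.1), its columns consist of three runs, any of which may be empty. The first repeats one column $\mathsf O_{b^0}$. The second consists only of $\mathsf C$ columns or only of $\mathsf S$ columns. The third repeats one column $\mathsf I_{b^1}$.

Replacing $d_2$ by $1-d_2$ and $\ell$ by $K-\ell$ preserves the form (1), up to a term not involving $d$. It exchanges $\mathsf C$ with $\mathsf S$ and sends each index $b$ to $K+1-b$. We may therefore assume that there are no $\mathsf S$ columns and that $b^1\le b^0$, where we put $b^0=K+1$ if the first run is empty and $b^1=0$ if the third is. The indices of the $\mathsf C$ columns are then nonincreasing in $x$ and lie in $[b^1,b^0]$.

Set
$$v_2(\ell)=\ell,\qquad w(0,0)=w(1,0)=0,\qquad w(0,1)=\tfrac14-b^0,\qquad w(1,1)=\tfrac34-b^1.$$
Given $d_1$, the unique best $d_2$ is $\mathbf 1\{\ell\ge b^{d_1}\}$. After optimizing over $d_2$, the gain from $d_1=1$ is
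$$v_1(x)+\min\big\{\max\{0,\ell-b^1+\tfrac34\},\ b^0-b^1+\tfrac12\big\}.$$
Let $v_1(x)=-(K+2)$ on the first run and $v_1(x)=1$ on the third. On a column $\mathsf C_b$, let $v_1(x)=-(b-b^1+\tfrac14)$. Then $v_1$ is nondecreasing. The gain is negative on the first run and positive on the third. On $\mathsf C_b$ it is positive for $\ell\ge b$ and negative otherwise. Since $b^1\le b\le b^0$, the unique maximizer equals $r$ in every arm. ∎

Let $E_d(\ell)$ be the set of columns with value $d$ at $\ell$:
$$E_{00}(\ell)=\{\mathsf O_b,\mathsf C_b:b>\ell\},\qquad E_{01}(\ell)=\{\mathsf O_b,\mathsf S_b:b\le\ell\},$$
$$E_{10}(\ell)=\{\mathsf I_b,\mathsf S_b:b>\ell\},\qquad E_{11}(\ell)=\{\mathsf I_b,\mathsf C_b:b\le\ell\}.$$

**Lemma A.1.** *Let $p$ satisfy (M), and let $\nu_0,\dots,\nu_{K_1}$ be distributions on columns with $\nu_x(E_d(\ell))=p_d(x,\ell)$ for all $d,x,\ell$. There is a unitary population in which $R(x,\cdot)$ has law $\nu_x$ for every $x$ if and only if, for every $b$, $\nu_x(\mathsf O_b)$ is nonincreasing and $\nu_x(\mathsf I_b)$ is nondecreasing in $x$.*

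**Proof.** Necessity holds because the $\mathsf O_b$ are minimal and the $\mathsf I_b$ are maximal in the order.

For sufficiency we use the finite form of Strassen's theorem. Two laws $\nu,\nu'$ on a finite partially ordered set have a coupling with $\sigma\preceq\sigma'$ almost surely if and only if $\nu(U)\le\nu'(U)$ for every upper set $U$.

Let $U$ be an upper set of columns and $V$ its complement. By (A.1), there are $c,c'\in\{0,\dots,K\}$ such that
$$\mathsf C_b\in U\iff b\le c,\qquad \mathsf S_b\in U\iff b>c'.$$

*Case 1: $U$ contains no $\mathsf O$ column and $c\le c'$.* Then $U$ is the disjoint union of $E_{11}(c)$ (omitted if $c=0$), $E_{10}(c')$ (omitted if $c'=K$), and some singletons $\{\mathsf I_b\}$. By (M) and the hypothesis, the mass of each is nondecreasing in $x$.

*Case 2: $V$ contains no $\mathsf I$ column and $c'\le c$.* Then $V$ is the disjoint union of $E_{00}(c)$ (omitted if $c=K$), $E_{01}(c')$ (omitted if $c'=0$), and some singletons $\{\mathsf O_b\}$. The mass of each is nonincreasing in $x$.

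These cases are exhaustive. If $\mathsf O_b\in U$, then $U$ contains every $\mathsf I$ column, $c\ge\min\{b,K\}$ and $c'\le\max\{b-1,0\}$, so Case 2 applies. If $\mathsf I_b\in V$, then $V$ contains every $\mathsf O$ column, $c\le\max\{b-1,0\}$ and $c'\ge\min\{b,K\}$, so Case 1 applies. If neither occurs, one of the two cases applies according to the order of $c$ and $c'$.

Thus $\nu_x(U)$ is nondecreasing in $x$, and each pair $\nu_x,\nu_{x+1}$ has an ordered coupling. Use these couplings as the transitions of a Markov chain. Every realization is an increasing sequence of columns, hence an offer-consistent rule, hence unitary by Lemma 1. ∎

**Proof of Theorem 1.** Condition (M) is necessary by Lemma 1, so assume that it holds. Fix $b\in\{1,\dots,K\}$, define $\delta_d(x)$ as in Section 3.1, and let $\gamma(x)=a(x,b)-a(x,b-1)$. Since probabilities sum to one,
$$\gamma=\delta_{11}-\delta_{00}=\delta_{10}-\delta_{01}.$$

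The equations $\nu_x(E_d(\ell))=p_d(x,\ell)$ fix the masses of the four constant columns:
$$\nu_x(\mathsf O_0)=p_{01}(x,0),\quad \nu_x(\mathsf I_0)=p_{11}(x,0),\quad \nu_x(\mathsf O_{K+1})=p_{00}(x,K),\quad \nu_x(\mathsf I_{K+1})=p_{10}(x,K).$$
By (M), these are monotone in $x$ as Lemma A.1 requires. Differencing in $\ell$, the remaining equations say that for each $b$ there is a function $t(x)$ with
$$\nu_x(\mathsf O_b)=t,\qquad \nu_x(\mathsf I_b)=t+\gamma,\qquad \nu_x(\mathsf C_b)=\delta_{00}-t,\qquad \nu_x(\mathsf S_b)=\delta_{01}-t.$$
Any solution has total mass one, because the four sets $E_d(\ell)$ partition the columns. By Lemma A.1, $p$ is unitary if and only if for each $b$ we can choose $t$ so that
$$\max\{0,-\gamma\}\le t\le\min\{\delta_{00},\delta_{01}\},\qquad t\text{ is nonincreasing},\qquad t+\gamma\text{ is nondecreasing}. \tag{A.2}$$

If such a $t$ exists, then $\gamma=(t+\gamma)-t$ is nondecreasing, which is (A). Conversely, suppose that $\gamma$ is nondecreasing and take $t=\max\{0,-\gamma\}$. Both monotonicity requirements hold. The upper bound holds because $-\gamma=\delta_{00}-\delta_{11}=\delta_{01}-\delta_{10}$. ∎

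**Proof of Corollary 1.** We have $\kappa(x)=\delta_{00}(x)-t(x)$. By the preceding proof, $t$ ranges over the convex set defined by (A.2), with no constraint linking different values of $b$. The least element of this set is $\max\{0,-\gamma\}$, which gives the upper endpoint.

Let $h=\min\{\delta_{00},\delta_{01}\}$, so that $h+\gamma=\min\{\delta_{10},\delta_{11}\}$. For each $x'$ define
$$\phi_{x'}(x)=\begin{cases}h(x'),&x\ge x',\\ h(x')+\gamma(x')-\gamma(x),&x\le x'.\end{cases}$$
Every solution of (A.2) lies below each $\phi_{x'}$, and hence below $\bar t=\min_{x'}\phi_{x'}$. Each $\phi_{x'}$ satisfies the two monotonicity requirements, so $\bar t$ does too. Moreover, $\bar t\le h$, and $\bar t$ lies above the least solution. Thus $\bar t$ is the greatest solution. Substituting it gives the lower endpoint. ∎

### A.2 Outcomes

**Proof of Theorem 2.** View the four arms as the cells of a $2\times2$ board. A rule is offer-consistent if and only if, for each $d$, the set of arms in which it chooses $d$ is empty or is one of five *pieces rooted at $d$*:

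- the single cell $\{d\}$;
- the domino $\{d,d^1\}$ or the domino $\{d,d^2\}$;
- the triple $\{d,d^1,d^2\}$;
- the whole board.

By Lemma 1, unitary rules are exactly the partitions of the board into rooted pieces. Give the piece rooted at $d$ the label $Y(d)$.

*Step 1: masses of the pieces.* Let $T(y,d)$ be the mass of triples with root $d$ and label $y$. Matching $\pi$ determines the other masses. The board has mass $\pi(y,d\mid\bar d)$. Domino $j$ has mass $\pi(y,d\mid d^j)-\pi(y,d\mid\bar d)-T(y,d)$. The single cell has mass $m(y,d)+T(y,d)$. All masses are nonnegative exactly when
$$\max\{0,-m(y,d)\}\le T(y,d)\le\min_j\pi(y,d\mid d^j)-\pi(y,d\mid\bar d).$$
These intervals are all nonempty if and only if (i) holds. Summing over $y$, the total mass $T_d$ of triples rooted at $d$ ranges over an interval $[T_d^-,T_d^+]$. The total mass of single cells at $d$ is $m_d+T_d$, where $m_d=\sum_y m(y,d)$.

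*Step 2: assembling the pieces.* The pieces cover each cell with total mass one. We claim that they can be assembled into a distribution over partitions if and only if
$$T_d\le m_{\bar d}+T_{\bar d}\qquad\text{for every }d. \tag{A.3}$$
Necessity holds because a triple rooted at $d$ can only be completed by the single cell $\bar d$.

For sufficiency, set aside the whole boards and complete all triples using (A.3). Pair dominoes on opposite sides of the board for as long as possible. By symmetry, suppose that the remaining dominoes are on the left, with mass $\alpha$, and on the bottom, with mass $\beta$. The remaining pieces cover every cell with the same mass $\lambda$, and $\lambda\ge\alpha+\beta$. The remaining single cells therefore have the following masses:

| | left | right |
|---|---|---|
| top | $\lambda-\alpha$ | $\lambda$ |
| bottom | $\lambda-\alpha-\beta$ | $\lambda-\beta$ |

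Complete the left dominoes with the two right cells and the bottom dominoes with the two top cells. Each single cell then has mass $\lambda-\alpha-\beta$ left, and these form partitions into four cells.

The pieces of a partition have distinct roots, so their labels define potential outcomes without conflict. Outcomes under allocations that are never chosen can be set arbitrarily.

*Step 3: eliminating $T$.* For each pair $\{d,\bar d\}$, (A.3) requires $T_d-T_{\bar d}\in[-m_d,m_{\bar d}]$. The attainable differences form the interval $[T_d^--T_{\bar d}^+,\ T_d^+-T_{\bar d}^-]$. Both conditions can be met if and only if
$$m_d+m_{\bar d}\ge0,\qquad T_d^-\le m_{\bar d}+T_{\bar d}^+,\qquad T_{\bar d}^-\le m_d+T_d^+.$$
For both pairs, $m_d+m_{\bar d}$ equals the left side of (A). The other inequalities are (iii). ∎

### A.3 Nash Couples

**Proof of Theorem 3.** *(i)* Fix the best responses of a Nash household. Two equilibria in the same arm cannot differ in exactly one coordinate. There are thus at most two, of the form $d$ and $\bar d$, and the spouses agree in both or in neither.

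Let $r^*$ select the equilibrium with $d_1=1$ whenever there are two. We show that $r^*$ is offer-consistent. Suppose that $r^*(z)=d$ and $z'\ge_d z$. By monotonicity of best responses, $d$ is an equilibrium at $z'$. If $r^*(z')\ne d$, then $\bar d$ is an equilibrium at $z'$ and $\bar d_1=1$. Since $z\ge_{\bar d}z'$, the allocation $\bar d$ is also an equilibrium at $z$ and would have been selected there. This is a contradiction.

By Lemma 1, $r^*$ is unitary. Replacing each household's rule by its $r^*$ leaves $a$ unchanged, so (A) follows from Theorem 1. The second sentence also follows from Theorem 1.

*(ii)* Assume one-sided noncompliance and binary offers. We verify (∗) for member 2; the argument for member 1 is symmetric. Raise member 2's offer from 0 to 1. Either she switches from 0 to 1, or she stays out in both arms. In the latter case, member 1 plays $D_1(z_1,0)$ in both arms, so the allocation is unchanged. Lemma 1 now applies. Monotonicity of best responses was not used.

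For the converse, let each member enroll if and only if the partner does not. Select $(1,0)$ in arm $(0,0)$ and $(0,1)$ in arm $(1,0)$. This violates (M). Under one-sided noncompliance with $K_1\ge2$, also require a positive offer for enrollment, and make these selections in arms $(1,1)$ and $(2,1)$. The case $K_2\ge2$ is symmetric.

*(iii)* Let $q_i(z_i)$ be the take-up rate of member $i$. Since $a=1-q_1-q_2+2p_{11}$, condition (A) says that $p_{11}$ has nonnegative mixed differences. Define $\Phi=p_{11}$ on the arms, and extend it by
$$\Phi(z_1,K_2+1)=q_1(z_1),\qquad \Phi(K_1+1,z_2)=q_2(z_2),\qquad \Phi(K_1+1,K_2+1)=1,$$
with $\Phi=0$ when a coordinate is $-1$. The mixed differences of $\Phi$ along the boundary are either cell probabilities or increments of $p_{11}$, $p_{10}$ or $p_{01}$ that are nonnegative by (M). Hence $\Phi$ is the distribution function of a pair of thresholds $(t_1,t_2)$. These thresholds reproduce $q_1$, $q_2$ and $p_{11}$, and therefore the table. ∎

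### A.4 Larger Households

**Proof of Theorem 4.** Write $u\trianglelefteq z$ for the product of the orders $1,2,\dots,K_i,0$. If $u\trianglelefteq z$, then $B(u)\supseteq B(z)$, so all differences in the statement are well defined. They are inverted by
$$G_k(z)=\sum_{u\trianglelefteq z}g_k(u),\qquad F_{k,i}(z)=\sum_{u\trianglelefteq z,\ u_i=z_i}f_{k,i}(u). \tag{A.4}$$

*Necessity.* Fix $z$, and write $B=B(z)$ and $v_i=v_i(z_i)$. Let $\varnothing\ne d\subseteq C\subseteq B$, $k=|d|$ and $v_d=\min_{i\in d}v_i$. Put $c_{N+1}=\infty$. By (2), the household chooses $d$ in arm $z_C$ if and only if
$$v_d>c_k\quad\text{and}\quad v_j<\min\{v_d,c_{k+1}\}\ \text{ for all }j\in C\setminus d.$$
Inclusion–exclusion gives
$$H_d(z)=\mathbb P\big(v_d>c_k,\ \ v_j>\min\{v_d,c_{k+1}\}\text{ for all }j\in B\setminus d\big).$$
For $d\ne B$, split this event according to whether $v_d>c_{k+1}$. It follows that (3) is solved by
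$$G_k(z)=\mathbb P(v_B>c_k),\qquad F_{k,i}(z)=\mathbb P(c_k<v_B=v_i<c_{k+1}). \tag{A.5}$$
Since the solution is unique, this also proves the identification claim.

For a real number $\tau$, let $u_i(\tau)$ be the lowest positive offer at which member $i$'s value exceeds $\tau$, or 0 if there is none. Then $v_B>\tau$ if and only if $u(\tau)\trianglelefteq z$. As $\tau$ rises, $u(\tau)$ advances one coordinate at a time. Comparing (A.4) with (A.5) shows that

- $g_k(u)$ is the probability that $u(c_k)=u$;
- $f_{k,i}(u)$ is the probability that $u(\tau)$ leaves $u$ in direction $i$ at some $\tau\in(c_k,c_{k+1})$.

Both are nonnegative.

*Sufficiency.* Form a network with nodes $(k,u)$ for $1\le k\le|B(u)|$. Call a node terminal if $|B(u)|=k$. Assign flows as follows:

- A source sends $g_1(u)$ to $(1,u)$.
- A nonterminal node $(k,u)$ sends $g_{k+1}(u)$ to $(k+1,u)$.
- For each $i\in B(u)$, a nonterminal node $(k,u)$ sends $f_{k,i}(u)$ to the node with the same $k$ and with $u_i$ replaced by its successor.

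The network is acyclic and all flows are nonnegative. Set $F_{k,i}(z)=0$ for $i\notin B(z)$, and apply $\nabla_1\cdots\nabla_N$ to the last equation of (3). At every nonterminal node this gives
$$g_k(u)+\sum_{i:\,u_i\ne1}f_{k,i}(u^{-i})=g_{k+1}(u)+\sum_{i\in B(u)}f_{k,i}(u).$$
Flow is therefore conserved, and it decomposes into weighted paths from the source to terminal nodes.

Turn each path into a household by listing its values and costs in increasing order. If the path starts at $(1,u^0)$, first list the values of all offers that precede $u^0_i$, for each $i$, and then $c_1$. For each subsequent arc out of a node $(k,u)$, list $v_i(u_i)$ if the arc advances coordinate $i$, and $c_{k+1}$ if it advances $k$. After the terminal node, list the remaining values and then the remaining costs. Throughout, each member's values appear in increasing order of the offer.

The process $u(\tau)$ of this household follows the path. After a terminal node $(k,u)$, at most $k$ coordinates are nonzero. Hence nothing that happens afterwards contributes to any $g$ or $f$ on its domain.

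The weighted households thus have the given arrays $g$ and $f$. By (A.4) and (3), they have the given $H_d$. Inverting the inclusion–exclusion, they reproduce $p_d(z)$ for every $d\ne\varnothing$.

Each of these households enrolls someone in arm $(K_1,\dots,K_N)$, because $B(u^0)\ne\varnothing$. Their total weight is therefore $1-p_\varnothing(K_1,\dots,K_N)\le1$. Assign the remaining weight to a household that never enrolls. ∎

**Proof of Theorem 5.** Choose $M\ge3$ with $2M>n$, and let $j^+$ be the cyclic successor of $j$ in $\{1,\dots,M\}$. Members 1 and 2 have positive offers $j=1,\dots,M$, with scores $3^j$. Member 3 has positive offers $\omega_1,\dots,\omega_M$, with scores $-(3^j+3^{j^+})$, ranked by score.

When all offers are positive, let $s(z)$ be the sum of the three scores. By uniqueness of base-3 expansions, $s(z)=0$ in exactly $2M$ arms, namely $(j,j^+,\omega_j)$ and $(j^+,j,\omega_j)$ for $j=1,\dots,M$. Let $r(z)=(1,1,1)$ if all offers are positive and either $s(z)>0$ or $z=(j,j^+,\omega_j)$ for some $j$. Let $r(z)=(0,0,0)$ otherwise.

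*(i)* The score is strictly increasing in each offer, so $r$ is offer-consistent. It selects an equilibrium of the game in which each member enrolls if and only if that member's offer is positive and both others enroll.

*(iii)* The table is degenerate, so a unitary population generating it would contain a household with rule $r$. Comparing $(1,1,1)$ with $(0,0,0)$ in the tied arms gives
$$v_1(j)+v_2(j^+)+v_3(\omega_j)>w(0,0,0)-w(1,1,1)>v_1(j^+)+v_2(j)+v_3(\omega_j)$$
for every $j$. The two outer expressions have the same sum over $j$, a contradiction.

*(ii)* Any $n$ arms omit one of the tied arms, say one with index $j_0$. Choose numbers $\xi_j$ with $\xi_j>\xi_{j^+}$ for all $j\ne j_0$. For these $j$, put $\eta_j=-(\xi_j+\xi_{j^+})/2$, so that
$$\xi_j+\eta_j>0>\xi_{j^+}+\eta_j.$$
Choose $\eta_{j_0}$ to satisfy whichever of these two inequalities corresponds to the other tied arm with index $j_0$.

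Set $v_1(j)=3^j+\varepsilon\xi_j$, $v_2(j)=3^j$ and $v_3(\omega_j)=-(3^j+3^{j^+})+\varepsilon\eta_j$. For small $\varepsilon>0$ these functions are increasing, and their sum has the sign of $s$ wherever $s\ne0$. Take each $v_i(0)$ sufficiently negative. Let $w=0$ at the two unanimous allocations, and let $w$ be sufficiently negative elsewhere. We may also choose $\eta_{j_0}$ to avoid a tie in the omitted arm. The resulting unitary rule agrees with $r$ in every other arm. ∎
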